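# Function evaluations are necessary for optimal high-order star-convex minimization, even with randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the dimension-free oracle complexity of minimizing a star-convex function with Lipschitz continuous $p$th derivative, for $p\ge2$. The Lipschitz constant and a bound on the distance to a minimizer are known, and only oracle calls are counted. With $N$ derivative evaluations and no function evaluations, the optimal error is of order exactly $N^{-p}$ for deterministic methods. For randomized methods it is of order $N^{-(p+1)}$, up to a power of $\log\log N$. With $N$ function evaluations in addition, it is of order $N^{-(3p+1)/2}$, up to a power of $\log N$. Thus, unlike in the first-order case, randomization cannot replace function values. We also show that the optimal deterministic error with $V\le N$ function evaluations is of order $N^{-p}(V+1)^{-(p+1)/2}$, up to a power of $\log(V+2)$. The deterministic upper bounds are attained by a trust-region method.

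**Keywords** Unconstrained optimization · Trust-region method · Objective-function-free optimization · Star-convexity · Worst-case complexity

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is smooth and possibly nonconvex. A classical trust-region method uses derivatives to propose a step and values of $f$ to decide whether to keep it. Grapiglia and Stella [9] showed that the second ingredient can be dropped without losing the $\mathcal O(\epsilon^{-2})$ bound for finding $\epsilon$-stationary points. Gratton, Jerad and Toint [10] obtained the bound $\mathcal O(\epsilon^{-(p+1)/p})$ using only derivatives of orders $1,\dots,p$, and function values cannot improve this order [2]. For convex problems, the optimal high-order methods [14, 15] do not need function values either.

These results suggest that function values never affect the optimal dimension-free rate of a high-order method. We show that they do, on the class of star-convex functions that Nesterov and Polyak [18] introduced to analyze the cubic Newton method. Fix an integer $p\ge2$ and a starting point $x_0$. Our assumptions are the following.

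**A1.** The derivative $D^pf$ is $L$-Lipschitz in the Euclidean operator norm.

**A2.** There is a global minimizer $x^*$, with value $f^*$, such that $\|x^*-x_0\|\le R$ and
$$\langle\nabla f(x),x-x^*\rangle\ge f(x)-f^*\quad\text{for all }x\in\mathbb R^n.$$

A *derivative call* returns $\nabla f(x),\dots,D^pf(x)$, and a *value call* returns $f(x)$. Given $N\ge1$ and $0\le V\le N$, an *$(N,V)$-method* makes at most $N$ derivative calls and $V$ value calls, at arbitrary adaptively chosen points, and returns a point $\hat x$. It knows $L$ and $R$. Computations that do not call the oracle are free, so auxiliary problems are solved exactly.

Let $\mathcal E_{\rm det}(N,V)$ be the infimum, over deterministic $(N,V)$-methods, of the worst value of $(f(\hat x)-f^*)/(LR^{p+1})$ over all dimensions and all $f$ satisfying A1–A2. Define $\mathcal E_{\rm ran}(N,V)$ in the same way for randomized methods and the expected error. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. We prove that
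$$\frac{c}{N^p(V+1)^{(p+1)/2}}\le\mathcal E_{\rm det}(N,V)\le\frac{C}{N^p}\left(\frac{\log(V+2)}{V+1}\right)^{(p+1)/2},\tag{1.2}$$
$$\mathcal E_{\rm ran}(N,V)\ge\frac{c}{N^{p+1}(V+1)^{(p-1)/2}},\qquad \mathcal E_{\rm ran}(N,0)\le C\left(\frac{\log\log(N+3)}{N}\right)^{p+1}.\tag{1.3}$$
Up to the displayed logarithms, this gives three different optimal rates.

| Method | Order $p\ge2$ | $p=2$ |
|---|---|---|
| Deterministic, no function values | $N^{-p}$ | $N^{-2}$ |
| Randomized, no function values | $N^{-(p+1)}$ | $N^{-3}$ |
| Either kind, $N$ function values | $N^{-(3p+1)/2}$ | $N^{-7/2}$ |

In convex optimization these are the rates of the basic [17, 18], accelerated [16, 17] and optimal [14, 15] tensor methods. Under star-convexity, each is the limit of a different kind of method. The lower bounds remain valid if every call also returns the derivatives of all positive orders.

The closest earlier work concerns $p=1$. Hinder, Sidford and Sohoni [11] accelerated gradient descent on star-convex functions by a bisection that uses function values. Wang and Wibisono [19] asked whether these values are necessary, and removed them by randomization. By (1.3), this is impossible for every $p\ge2$. The effect is absent at $p=1$, where $p+1=(3p+1)/2$. The published high-order guarantees that we know under star-convexity are for unaccelerated methods [13, 18]. For $V=N$, lower bounds of order $N^{-(3p+1)/2}$ already follow from the convex case: see [1] and, for randomized methods up to logarithms, [8].

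Function values are known to help in two other settings. One is the search for stationary points in dimension one, studied by Chewi, Bubeck and Salim [4]; see [20] for other fixed dimensions. The other is deterministic nonsmooth nonconvex optimization [12]. From [4] we take the idea of hiding an increase of $f$ between the queries, or at a random location. The difficulty here is to hide many such increases while keeping $f$ star-convex everywhere, without exposing its values through its derivatives.

Section 2 presents the methods and their worst-case analysis. Section 3 proves the lower bounds, and Section 4 summarizes the results. Two technical proofs are given in the Appendix.

## 2 Algorithms and their worst-case complexity analysis

A derivative call at $z$ gives the model $m_z(y)=\sum_{j=1}^p\frac1{j!}D^jf(z)[y-z]^j$. By A1 and $p\ge2$,
$$|f(y)-f(z)-m_z(y)|\le\tfrac L2\|y-z\|^{p+1},\qquad\|\nabla f(y)-\nabla m_z(y)\|\le\tfrac L2\|y-z\|^p.\tag{2.1}$$
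Write $B(z,r)$ for a closed ball, and put $Q=B(x_0,R)$ and $\Omega=B(x_0,2R)$. Both of our methods keep an estimate $v\in Q$ of $x^*$, and move towards it along
$$z_t(a)=v+e^{-t}(a-v).$$

### 2.1 A trust-region method with few function evaluations

Given $v\in Q$, $0<\rho\le R$ and $a\in\Omega$, consider the trust region
$$Y_t(a)=e^{-t}a+(1-e^{-t})B(v,\rho)\subset\Omega.$$
It is the ball with center $z_t(a)$ and radius $(1-e^{-t})\rho$. Let $\varphi_t(a)$ be the minimum of $f$ on this ball, and let $\mathrm{TR}_t(a)$ minimize $m_{z_t(a)}$ on it. This step costs one derivative call. For $p=2$ it is the usual trust-region subproblem. By (2.1) and the convexity of $B(v,\rho)$,
$$f(\mathrm{TR}_t(a))\le\varphi_t(a)+L\big((1-e^{-t})\rho\big)^{p+1}\le\varphi_t(a)+L(t\rho)^{p+1},\tag{2.2}$$
$$y\in Y_s(a)\ \Longrightarrow\ Y_t(y)\subset Y_{s+t}(a).\tag{2.3}$$

The first lemma is the contracting-point argument of Doikov and Nesterov [7].

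**Lemma 1** *Suppose that A1–A2 hold. With $\ell\ge1$ derivative calls and no value calls, one can deterministically compute $x\in Q$ with $f(x)-f^*\le L((p+1)R)^{p+1}\ell^{-p}$.*

*Proof* Take $v=x_0$, $\rho=R$ and $x_k=\mathrm{TR}_{t_k}(x_{k-1})$, where $e^{-t_k}=(1-1/k)^{p+1}$ and $t_1=\infty$. By A2, the ratio $(f(x^*+s(a-x^*))-f^*)/s$ is nondecreasing in $s>0$. Since $x^*\in B(v,\rho)$, it follows that $\varphi_t(a)-f^*\le e^{-t}(f(a)-f^*)$. Using (2.2) and $1-e^{-t_k}\le(p+1)/k$, we get
$$k^{p+1}(f(x_k)-f^*)\le(k-1)^{p+1}(f(x_{k-1})-f^*)+L((p+1)R)^{p+1}.$$
Summing over $k=1,\dots,\ell$ proves the claim. □

A smaller $\rho$ reduces the model error, but then $B(v,\rho)$ may miss $x^*$. To detect this we use
$$G(y)=\max_{w\in B(v,\rho)}\langle\nabla f(y),y-w\rangle=\langle\nabla f(y),y-v\rangle+\rho\|\nabla f(y)\|.$$
By A2,
$$G(y)\le f(y)-f^*\ \Longrightarrow\ \langle\nabla f(y),v-x^*\rangle\ge\rho\|\nabla f(y)\|.\tag{2.4}$$
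The next lemma turns a sequence of steps with insufficient decrease into a point where $G$ is small. It is a constructive form of the multidirectional mean value inequality of Clarke and Ledyaev [5].

**Lemma 2** *Suppose that A1 holds. Let $k,\ell\ge1$ be integers, $\theta>0$, $2^{-k/2}R\le\rho\le R$ and $\delta=L\theta^p\rho^{p+1}$. Let $a_0\in\Omega$ and $a_i=\mathrm{TR}_\theta(a_{i-1})$ for $i=1,\dots,\ell$. Suppose that $f(a_0)$ and $f(a_\ell)$ are known and that $f(a_0)-f(a_\ell)<\ell\theta\delta$. Then $(k+5)\ell$ derivative calls and $k+3$ value calls suffice to find $y\in\Omega$ with $G(y)\le5\delta$.*

*Proof* A *$t$-chain* consists of points $a_0,\dots,a_\ell\in\Omega$ and known numbers $e_i$ such that $f(a_i)\le\varphi_t(a_{i-1})+e_i$ for $i=1,\dots,\ell$. Its *rate* is
$$\frac1{\ell t}\Big(f(a_0)-f(a_\ell)+\sum_{i=1}^\ell e_i\Big).$$
By (2.2), the given points form a $\theta$-chain with $e_i=\theta\delta$ and rate below $2\delta$.

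Given a $t$-chain, insert $a_i'=\mathrm{TR}_{t/2}(a_{i-1})$ between $a_{i-1}$ and $a_i$ for every $i$. By (2.2) and (2.3),
$$f(a_i')\le\varphi_{t/2}(a_{i-1})+L(t\rho/2)^{p+1},\qquad f(a_i)\le\varphi_{t/2}(a_i')+e_i.$$
The $2\ell$ links form two consecutive $(t/2)$-chains. Their average rate exceeds the old rate by $\frac\delta2(t/2\theta)^p$. One value call, at their common point, determines both rates, and we keep the chain with the smaller one.

After $k+3$ rounds we have a $t$-chain with $t=2^{-k-3}\theta$ and rate at most $3\delta$. Hence one of its points $a=a_{i-1}$ satisfies
$$f(a)-\varphi_t(a)\le f(a_{i-1})-f(a_i)+e_i\le3\delta t.\tag{2.5}$$

The function $s\mapsto\varphi_s(a)$ is continuous. If $y_s$ attains $\varphi_s(a)$, then (2.3) gives
$$\varphi_{s+h}(a)\le\varphi_h(y_s)\le\varphi_s(a)-hG(y_s)+o(h)\quad\text{as }h\downarrow0.$$
For $s\le t$, the point $y_s$ lies in $\Omega\cap B(a,4Rt)$. Therefore (2.5) implies that the minimum of $G$ on this set is at most $3\delta$. By (2.1), replacing $\nabla f$ with $\nabla m_a$ changes $G$ on this set by at most $2LR(4Rt)^p\le\delta$. A minimizer $y$ of the modified function thus satisfies $G(y)\le5\delta$.

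We compute such a minimizer for each of $a_0,\dots,a_{\ell-1}$, evaluate $G$ there, and return the best point. This takes $2\ell$ further derivative calls. □

Let $C_0=\lceil(p+1)^{p+1}2^{(3p+1)/2}\rceil$.

**Algorithm 1. Trust-region method with occasional function evaluations**

**Step 0.** Choose integers $\ell\ge1$ and $\bar k\ge0$. Compute $x$ by Lemma 1 and set $k:=1$.

**Step 1.** If $k>\bar k$, return $x$. Otherwise start stage $k$ with $v:=x_0$, $\theta=1/(\ell2^k)$, $\rho=R\sqrt{k/2^k}$ and $\delta_k=L\theta^p\rho^{p+1}$.

**Step 2.** Set $a_0=x$ and $a_i=\mathrm{TR}_\theta(a_{i-1})$ for $i=1,\dots,\ell$. If $f(a_0)-f(a_\ell)\ge\ell\theta\delta_k$, record a success, set $x:=a_\ell$ and go to Step 4.

**Step 3.** Record a failure and compute $y$ by Lemma 2. If $\nabla f(y)=0$, return $y$. If $f(y)<f(x)$, set $x:=y$. Replace $v$ by the projection of $v-\rho\nabla f(y)/\|\nabla f(y)\|$ onto $Q$.

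**Step 4.** If the stage has had $C_02^k$ successes or more than $2^k/k$ failures, set $k:=k+1$ and go to Step 1. Otherwise go to Step 2.

**Remark 1** Acceleration by minimization over small balls was developed for convex functions in [3]. Bisection as a substitute for convexity comes from [11].

**Theorem 1** *Suppose that A1–A2 hold, with $p\ge2$. For $N\ge1$ and $0\le V\le N$, the parameters of Algorithm 1 can be chosen so that it is an $(N,V)$-method and*
$$f(\hat x)-f^*\le\frac{CLR^{p+1}}{N^p}\left(\frac{\log(V+2)}{V+1}\right)^{(p+1)/2}.$$

*Proof* A point with zero gradient is optimal by A2, so suppose that none is found. Let $\epsilon_0$ be the bound in Lemma 1, and let $\epsilon_k=5\delta_k$ for $k\ge1$. The choice of $C_0$ gives $\epsilon_{k-1}\le C_0\delta_k$. We show by induction that $f(x)-f^*\le\epsilon_k$ after stage $k$.

The value $f(x)$ never increases, and a success reduces it by at least $2^{-k}\delta_k$. After $C_02^k$ successes the reduction is at least $\epsilon_{k-1}$, and the claim holds.

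Otherwise the stage has more than $2^k/k=R^2/\rho^2$ failures. If each of them produced $y$ with $f(y)-f^*>\epsilon_k$, then by Lemma 2 and (2.4) each would reduce $\|v-x^*\|^2$ by at least $\rho^2$. This contradicts $\|x_0-x^*\|\le R$. Hence some failure produces $y$ with $f(y)-f^*\le\epsilon_k$, which completes the induction.

Stage $k$ uses at most $C2^k$ value calls and $C\ell2^k$ derivative calls. The totals are therefore at most $C'2^{\bar k}$ and $C'\ell2^{\bar k}$, for a constant $C'=C'(p)$. If $V<2C'$, take $\bar k=0$ and $\ell=N$, which needs no value calls, and apply Lemma 1. Otherwise take the largest $\bar k$ with $C'2^{\bar k}\le V$, and $\ell=\lfloor N/(C'2^{\bar k})\rfloor$. The result follows from
$$\epsilon_{\bar k}=5LR^{p+1}(\ell2^{\bar k})^{-p}(\bar k/2^{\bar k})^{(p+1)/2}.\qquad\square$$

### 2.2 A randomized method without function evaluations

We now replace the comparisons in Lemma 2 by random choices, and the trust-region constraint by a penalty. For $a,v\in Q$, $t>0$ and $M\ge0$, define
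$$\varphi_{t,M}(a)=\min_{y\in Q}\Big\{f(y)+\frac M{t^p}\|y-z_t(a)\|^{p+1}\Big\},\qquad\Delta_{t,M}(a)=\frac{\varphi_{t,M}(a)-f(a)}t,$$
and put $\varphi_{0,M}(a)=f(a)$. Both quantities are nondecreasing in $M$.

With $z=z_t(a)$, let $\mathrm{RS}_{t,M}(a)$ be a minimizer of $m_z(y)+(M/t^p+L/2)\|y-z\|^{p+1}$ over $Q$. This regularized step costs one derivative call. By (2.1), the point $y=\mathrm{RS}_{t,M}(a)$ satisfies
$$f(y)+\frac M{t^p}\|y-z_t(a)\|^{p+1}\le\varphi_{t,M+Lt^p}(a).\tag{2.6}$$

**Lemma 3** *Suppose that A1 holds. Given $a,v\in Q$, $t>0$, $M\ge0$ and an integer $b\ge2$, at most one derivative call produces a random point $a'\in Q$ with*
$$\Delta_{t,M}(a)\le\mathbb E\,\Delta_{t/b,\,M+bLt^p}(a').$$

*Proof* For $y,y'\in Q$ and $s,h>0$,
$$y'-z_{s+h}(a)=\big(y'-z_h(y)\big)+e^{-h}\big(y-z_s(a)\big).$$
Convexity gives $(r+r')^{p+1}/(s+h)^p\le r^{p+1}/s^p+r'^{\,p+1}/h^p$ for $r,r'\ge0$. Consequently,
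$$\varphi_{s+h,M}(a)\le\frac M{s^p}\|y-z_s(a)\|^{p+1}+\varphi_{h,M}(y).\tag{2.7}$$
Set $h=t/b$ and $M_j=M+(b-j)Lt^p$. Let $y_0=a$ and $y_j=\mathrm{RS}_{jh,M_{j+1}}(a)$ for $1\le j<b$. Then
$$\varphi_{(j+1)h,M_{j+1}}(a)\le\varphi_{jh,M_j}(a)+h\,\Delta_{h,M_0}(y_j),\qquad0\le j<b.$$
For $j=0$ this is monotonicity in $M$, and for $j\ge1$ it follows from (2.6) and (2.7). Sum these inequalities and divide by $t$. We can therefore take $a'=y_j$ with $j$ uniform, computing only the selected point. □

When $t$ is small, $\Delta_{t,M}$ can be bounded in terms of a single vector. Put $p'=(p+1)/p$. The next lemma is proved in the Appendix.

**Lemma 4** *Suppose that A1–A2 hold. There is $c_1=c_1(p)\in(0,1]$ with the following property. If $a,v\in Q$ and $0<Lt^p\le c_1M$, then two derivative calls produce $y\in Q$ and $g\in\mathbb R^n$ such that $\langle g,y-x^*\rangle\ge f(y)-f^*$ and*
$$\Delta_{t,M}(a)\le\langle g,v-y\rangle-cM^{-1/p}\|g\|^{p'}+CLt^pR^{p+1}.$$

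The constant $C_1=C_1(p)$ below is fixed in the proof of Theorem 2.

**Algorithm 2. Randomized method without function evaluations**

**Step 0.** Choose $\bar k\ge0$. Compute $x$ by Lemma 1 with $\ell=1$, and set $k:=1$.

**Step 1.** If $k>\bar k$, return $x$. Otherwise set $\theta=2^{-k}$, $\lambda=C_1L\theta^{p+1}$, $\bar g:=0$ and $v:=x_0$.

**Step 2.** Set $(a,t,M):=(x,\theta,L\theta^p)$. For $i=0,1,\dots$, while $t>c_1\theta^2$, apply Lemma 3 with $b=2^{2^i}$ and replace $(a,t,M)$ by $(a',t/b,M+bLt^p)$. Then compute $(y,g)$ by Lemma 4.

**Step 3.** Set $x:=\mathrm{RS}_{\theta,0}(x)$. Then set $\bar g:=\bar g+\theta g$ and
$$v:=\operatorname*{argmin}_{w\in Q}\big\{\langle\bar g,w\rangle+\lambda\|w-x_0\|^{p+1}\big\}.$$

**Step 4.** If the stage has had fewer than $2^{p+2}/\theta$ iterations, go to Step 2. Otherwise replace $x$ by one of the points $y$ of this stage, chosen uniformly. Set $k:=k+1$ and go to Step 1.

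**Remark 2** As in [9], there is no acceptance test. The update of $v$ is the estimating-function update of [16, 17]. First-order methods that account for a change in $f$ through a gradient at a random point appear in [6, 19].

**Theorem 2** *Suppose that A1–A2 hold, with $p\ge2$. For every $N\ge1$ one can choose $\bar k$ so that Algorithm 2 is an $(N,0)$-method and*
$$\mathbb Ef(\hat x)-f^*\le CLR^{p+1}\left(\frac{\log\log(N+3)}N\right)^{p+1}.$$

*Proof* At the start of round $i$ of Step 2 we have $t=\theta2^{1-2^i}$. Since $p\ge2$, this round increases $M$ by at most $4L\theta^p2^{-2^i}$. Thus $L\theta^p\le M\le5L\theta^p$ throughout. The loop ends after at most $C\log(k+1)$ rounds, with $Lt^p\le c_1M$ and $t^p\le\theta^{p+1}$.

Fix a stage and index its iterations by superscripts $j=0,1,\dots$. By (2.6), $f(x^{j+1})-f(x^j)\le\theta\Delta_{\theta,L\theta^p}(x^j)$. Let $\mathbb E_j$ denote expectation conditional on the past. Lemmas 3 and 4 give
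$$f(x^{j+1})-f(x^j)\le\mathbb E_j\Big[\theta\langle g^j,v^j-x^*\rangle-\theta(f(y^j)-f^*)-cL^{-1/p}\|g^j\|^{p'}\Big]+C\theta L(\theta R)^{p+1}.\tag{2.8}$$

The point $v^j$ minimizes $h_j(w)=\lambda\|w-x_0\|^{p+1}+\theta\sum_{i<j}\langle g^i,w-v^i\rangle$ over $Q$. The function $\|\cdot\|^{p+1}$ exceeds its linearization at any $v$ by at least $c\|\cdot-v\|^{p+1}$ (see, e.g., [17]). Hence
$$\min_Qh_{j+1}\ge\min_Qh_j+\min_{r\ge0}\{c\lambda r^{p+1}-\theta\|g^j\|r\}\ge\min_Qh_j-C\lambda^{-1/p}(\theta\|g^j\|)^{p'}.$$
Using $\min_Qh_0=0$ and evaluating the last of these functions at $x^*$, we obtain
$$\theta\sum_j\langle g^j,v^j-x^*\rangle\le\lambda R^{p+1}+C(C_1L)^{-1/p}\sum_j\|g^j\|^{p'}.$$
Choose $C_1$ so large that the last sum is absorbed by the negative terms in (2.8).

Let $\epsilon_k$ be the expected error after stage $k$. Summing (2.8) over the $2^{p+2}/\theta$ iterations yields
$$\epsilon_k\le2^{-p-2}\epsilon_{k-1}+CLR^{p+1}2^{-k(p+1)}.$$
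Since $\epsilon_0\le CLR^{p+1}$, induction gives $\epsilon_k\le CLR^{p+1}2^{-k(p+1)}$. The total number of calls is at most $1+C2^{\bar k}\log(\bar k+1)$. It remains to take the largest $\bar k$ for which this is at most $N$. □

## 3 Lower complexity bounds

We treat deterministic methods ($\sigma=0$) and randomized methods ($\sigma=1$) with one family of functions. Until the final rescaling, $x_0=0$ and $R=1$.

A method will discover hidden coordinates one after another, and along each of them it will see a descent. Increases placed where it does not look cancel almost all of this descent. Each increase depends only on ratios between earlier coordinates and a later one. It is therefore constant along rays from $x^*$, which is what preserves A2.

### 3.1 A family of hard functions

Fix an even $C^\infty$ function $\beta$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,4/5]$ and vanishes on $[9/10,\infty)$. For $0<w\le1/4$, put
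$$\zeta(s)=\beta(4s),\qquad\chi(s)=1-\beta(\min\{s,0\}),\qquad\omega_w(s)=\int_0^s\beta(r/w)\,dr,$$
$$S_w(s)=\int_0^{\min\{s,0\}}\big[\beta(4r/5)-\beta(2r/w)\big]dr,\qquad\Gamma_w(s)=\int_0^{\max\{s,0\}}\big[1-\beta(2r/w)\big]dr.$$
These functions are $C^\infty$ and have the following properties.

- $\omega_w$ is nondecreasing, $|\omega_w|\le w$, and $\omega_w(s)=s$ for $|s|\le4w/5$.
- $S_w$ is nondecreasing, with values in $[-9/8,0]$. It vanishes on $[-2w/5,\infty)$, has slope $1$ on $[-1,-w/2]$, and is constant on $(-\infty,-9/8]$.
- $\Gamma_w$ is convex, vanishes on $(-\infty,2w/5]$, and has slope $1$ on $[w/2,\infty)$.
- The $j$th derivatives of $\omega_w$, $S_w$ and $\Gamma_w$ are bounded by $Cw^{1-j}$ for $1\le j\le p+1$.

Let $K\ge1$ and $J\ge0$ be integers, $T=2^J$ and $d=KT$. Divide $(0,d]$ into $K$ *blocks* of length $T$, and bisect each block repeatedly down to unit length. An interval $I=(a,b]$ of *depth* $i$ has length $T_i=2^{-i}T$. If $i<J$, we denote its midpoint by $\mu$. Let $I^-$ be the set of nonzero left endpoints of $I$ and its ancestors, and let $I^+$ be the set of their right endpoints.

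Each $t\in\{1,\dots,d\}$ is either a multiple of $T$ or the midpoint of exactly one interval. Let $i(t)$ be $0$ in the first case and the depth of that interval in the second. Set
$$w_i=\frac{c_0}T\Big(\frac74\Big)^i,\qquad\text{so that}\quad w_i\le T_iw_i=c_0\Big(\frac78\Big)^i,$$
where $c_0\le1/33$ is a small absolute constant.

For each $I$ of depth $i<J$, let $U_I:\mathbb R\to\mathbb R$ be a $C^\infty$ function, to be chosen later, with
$$U_I(0)=0,\qquad|U_I(s)-s|\le33c_0\Big(\frac{14}{15}\Big)^i,\qquad|U_I^{(j)}|\le Cw_i^{1-j-\sigma}\quad(1\le j\le p+1).\tag{3.1}$$
For $y\in\mathbb R^d$, put $Z_I(y)=\prod_{t\in I^+}\zeta(y_t)$ and $X_I(y)=\prod_{t\in I^-}\chi(y_t)$. If $I$ has depth $J$, let $\Psi_I(y)=Z_I(y)X_I(y)\,\omega_{w_J}(y_b)$. If $I$ has depth $i<J$, let $W_I(y)=X_I(y)S_{w_i}(y_\mu)$ and
$$\Psi_I(y)=Z_I(y)\Big[W_I\big(y-y_b\mathbf 1+\omega_{w_i}(y_b)\mathbf 1\big)-U_I\big(W_I(y-y_b\mathbf 1)\big)\Big],\tag{3.2}$$
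where $\mathbf 1=(1,\dots,1)$. Finally, define
$$\Psi(y)=\sum_{j=1}^KS_{w_0}(y_{jT})+\sum_I\Psi_I(y).$$
Write $\partial=\sum_t\partial/\partial y_t$, and let $\nu(y)$ be the number of indices $t$ with $y_t\ge w_{i(t)}/2$.

**Lemma 5** *If $c_0$ is sufficiently small and (3.1) holds, then $|\Psi|\le3K$, and $\partial\Psi/\partial y_t=0$ whenever $|y_t|\ge2$. Moreover, $\partial\Psi+\nu\ge0$ everywhere, and $\partial\Psi+\nu\ge1/4$ if $y_d\ge-1$.*

*Proof* Call $I$ *active* at $y$ if $|y_t|\le1/4$ for all $t\in I^+$ and $y_t\le-1/2$ for all $t\in I^-$. When the first condition holds, both shifts in (3.2) change each coordinate by at most $1/4$. It follows that $\Psi_I$ vanishes near $y$ unless $I$ is active. The assertion about $|y_t|\ge2$ also follows, since $\chi$ and $S_w$ are locally constant outside $[-9/8,9/8]$. The parent of an active interval is active, and two siblings cannot both be active. Thus each block has at most one active interval of each depth.

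Since $\chi'\le0$ and $S_w\le0$, we have
$$0\le X_I\,S_{w_i}'(y_\mu)\le\partial W_I\le C(i+2).$$
The bracket in (3.2) is therefore at most $Cc_0(i+2)(14/15)^i$ in absolute value. For small $c_0$ this gives $|\Psi|\le3K$.

The operator $\partial$ annihilates every function of $y-y_b\mathbf 1$. Hence $\partial\Psi_I$ is the sum of the nonnegative *main part*
$$Z_I(y)\,\omega_{w_i}'(y_b)\,(\partial W_I)\big(y-y_b\mathbf 1+\omega_{w_i}(y_b)\mathbf 1\big)$$
and an error of size at most $Cc_0(i+2)^2(14/15)^i$, which comes from $\partial Z_I$. At depth $J$ the same holds with main part $Z_IX_I\omega_{w_J}'(y_b)$. Fix $c_0$ so that the errors in one block total at most $1/4$.

Call a block $(a,b]$ *live* if $y_b\ge-1$, and either $a=0$ or $y_a\le-1/2$. Every active block is live. We assign to each live block a contribution of at least $1$ to $\partial\Psi+\nu$. If $a>0$ and $y_a\ge-1$, we use $S_{w_0}'(y_a)=1$. If $|y_b|\ge w_0/2$, we use either $S_{w_0}'(y_b)=1$ or the contribution of $b$ to $\nu$.

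In the remaining case we descend through the block, keeping an interval $I$ of depth $i$ with
$$y_t<-1\quad(t\in I^-),\qquad|y_t|<w_i/2\quad(t\in I^+).$$
For such an interval, $Z_I=X_I=1$, and $\omega_{w_i}$ is the identity near the coordinate of its right endpoint. If $i=J$, its main part equals $1$. Otherwise there are four cases.

- If $y_\mu\ge w_i/2$, then $\mu$ contributes to $\nu$.
- If $-1\le y_\mu\le-w_i/2$, the main part of $I$ is at least $1$.
- If $|y_\mu|<w_i/2$, we pass to the left half of $I$.
- If $y_\mu<-1$, we pass to the right half of $I$.

Each contribution is assigned to at most two blocks. If $r$ blocks are live, then $\partial\Psi+\nu\ge r/2-r/4=r/4$. Finally, if $y_d\ge-1$, the first block with $y_b\ge-1$ is live. □

We now turn $\partial$ into a radial derivative. Let $q_1,\dots,q_d\in\mathbb R^n$ be orthonormal, and put
$$e_t=\frac{(7/10)^{i(t)}}{15\sqrt K}\ \ (t<d),\qquad e_d=\frac12,\qquad x^*=-\sum_te_tq_t,\qquad u_t(x)=1+\frac{\langle q_t,x\rangle}{e_t}.$$
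Then $\|x^*\|^2\le\frac14+\frac1{225}\big(1+\sum_{i\ge0}0.98^i\big)<1$.

Let $\tau>0$ be a small absolute constant and let $A=8K/\tau$. Fix an odd nondecreasing $C^\infty$ function $\kappa$ with $\kappa(s)=s$ on $[0,2]$ and $\kappa=3$ on $[4,\infty)$. Set $y_t(x)=\kappa(A\log u_t(x))$ if $u_t(x)>0$, and $y_t(x)=-3$ otherwise. Define
$$\gamma(u)=\beta(2(u-1)),\qquad\eta(u)=\int_0^u2r\big[1-\beta(2A(r-1))\big]dr,\qquad\Phi(x)=\sum_t\Gamma_{w_{i(t)}}\big(A(u_t(x)-1)\big),$$
$$F(x)=\eta(u_d)+\tau\Big[\gamma(u_d)\frac{\Psi(y(x))}K+(1-\gamma(u_d))\|x-x^*\|^2\Big]+\frac\tau K\Phi(x).\tag{3.3}$$

As in [2], we make distant queries useless by mapping them into a ball. Let $\pi(x)=\beta(\|x\|/4)\,x$. Fix a convex $C^\infty$ function $\varrho$ that vanishes on $(-\infty,1]$ and satisfies $\varrho(s)=s-3/2$ for $s\ge2$. The objective is
$$f(x)=F(\pi(x))+C_2H\varrho(\|x\|),\qquad H=T^{p+\sigma}K^{(3p+1)/2}.\tag{3.4}$$
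The following lemma is proved in the Appendix.

**Lemma 6** *Let $p\ge2$. One can choose $\tau$ and $C_2=C_2(p)\ge1$ so that the following holds whenever (3.1) does. The function $f$ is $C^\infty$, satisfies $\|D^{p+1}f\|\le CH$, and satisfies A2 with $R=1$. Its unique minimizer is $x^*$, and $f^*=0$. Moreover, $f(x)\ge1/10$ if $|\langle q_d,\pi(x)\rangle|\le1/5$.*

### 3.2 The information in an oracle call

For $k<d$, let $f^{[k]}$ be the function obtained from (3.4) by setting $u_t\equiv1$ for $t>k$, and $U_I\equiv0$ for the intervals with $b>k$. It depends only on $q_1,\dots,q_k$ and on the functions $U_I$ with $b\le k$.

An interval of depth below $J$ is *open at $k$* if $\mu\le k<b$. At most one interval of each depth is open at $k$. For such an interval, the *test value* $W_I(y(\pi(x)))$ depends only on $x$ and $q_1,\dots,q_k$.

**Lemma 7** *There is $\delta_0\in(0,1/5]$, depending only on $K$ and $T$, with the following property. Let $0\le k<k'<d$, and suppose that*
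$$|\langle q_t,\pi(x)\rangle|\le\delta_0\quad\text{for all }t>k.\tag{3.5}$$
*Suppose also that, for every $I$ open at $k$ with $b>k'$, the function $U_I$ is constant within distance $w_i/10$ of the test value. Then $f-f^{[k']}$ is constant near $x$. The constant is zero if $k'$ is a multiple of $T$.*

*Proof* For small $\delta_0$, all $u_t$ with $t>k$ are as close to $1$ as we wish near $\pi(x)$. The following statements then hold near that point, both before and after the substitution that defines $f^{[k']}$.

The function $\eta(u_d)$ equals $\eta(1)$, and $\gamma(u_d)=1$. For $t>k$ we have $\zeta(y_t)=1$ and $\chi(y_t)=0$, and the terms $S_{w_0}$ and $\Gamma_w$ of coordinate $t$ vanish. In particular, the terms $\Psi_I$ with $b\le k'$ are unchanged by the substitution.

Consider an interval with $b>k'$. If it has depth $J$, then $a>k$ and $\Psi_I$ vanishes. If it has smaller depth and $\mu>k$, both values of $W_I$ in (3.2) vanish, and so does $\Psi_I$. Otherwise $I$ is open at $k$, and
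$$\Psi_I(y)=W_I(y)-U_I\big(W_I(y-y_b\mathbf 1)\big).$$
Here $|W_I(y-y_b\mathbf 1)-W_I(y)|\le C(i+2)|y_b|<w_i/10$, so the second term is locally constant. If $k'$ is a multiple of $T$, this last case does not occur. □

**Theorem 3** *Let $p\ge2$, $L,R>0$, $N\ge1$ and $0\le V\le N$. Allow every call to return, in addition, the derivatives of all positive orders.*

*(a) If $n\ge27N$, then for every deterministic $(N,V)$-method there is a $C^\infty$ function on $\mathbb R^n$ satisfying A1–A2 for which*
$$f(\hat x)-f^*\ge\frac{cLR^{p+1}}{N^p(V+1)^{(p+1)/2}}.$$

*(b) If $n$ is sufficiently large in terms of $N$, then for every randomized $(N,V)$-method there is a $C^\infty$ function on $\mathbb R^n$ satisfying A1–A2 for which, with probability at least $1/2$,*
$$f(\hat x)-f^*\ge\frac{cLR^{p+1}}{N^{p+1}(V+1)^{(p-1)/2}}.$$

*Proof* Take $K=12(V+1)$, and let $T$ be the smallest number of the form $2^J$, $J\ge0$, with $T\ge N/(V+1)$. Then $T\le2N/(V+1)$, so
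$$d\le24N,\qquad H\le CN^{p+\sigma}(V+1)^{(p+1)/2-\sigma}.$$
It suffices to force $f(\hat x)\ge1/10$ for a function (3.4). Indeed, by Lemma 6 the function $x\mapsto LR^{p+1}(CH)^{-1}f((x-x_0)/R)$ then has the required properties.

In both parts we simulate the oracle with a counter $k$, initially $0$. A call moves the counter to some $k'>k$ and is answered using $f^{[k']}$. For a value call, $k'$ is the first multiple of $T$ above $k$. An interval of depth $i$ is open during at most $T_i/2$ calls, so it receives at most $T_i/2$ test values.

**Case I: deterministic methods.** For a derivative call take $k'=k+1$. The final counter is at most $N+VT<d$. When the counter reaches or passes $t$, choose $q_t$ orthogonal to the earlier vectors and to all queries so far, including the current one. When it reaches or passes the right endpoint of an interval $I$ of depth $i<J$, define
$$U_I(s)=\int_0^s\prod_{j\in\mathcal J_I}\big[1-\beta(r/w_i-j)\big]dr.$$
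Here $\mathcal J_I$ is the set obtained by dividing each test value of $I$ by $w_i$ and rounding to a nearest integer.

After the method stops, define the remaining $U_I$ in the same way. Choose the remaining $q_t$ orthogonal also to $\hat x$. All these choices are possible because $d+N+V+1\le27N$.

We have $|U_I(s)-s|\le2w_i|\mathcal J_I|\le T_iw_i$, and locally at most two factors in the product differ from $1$. Thus (3.1) holds with $\sigma=0$. Each $U_I$ is constant within distance $3w_i/10$ of each of its test values, and the inner products in (3.5) are zero. By Lemma 7, all simulated answers are correct for $f$. Since $\hat x\perp q_d$, Lemma 6 gives $f(\hat x)\ge1/10$.

**Case II: randomized methods.** Let $(q_1,\dots,q_d)$ be a uniformly random orthonormal frame. Put $P_i=\lceil32T_i(16/15)^i\rceil$. Independently for each $I$ of depth $i<J$, draw a uniform residue $\vartheta_I$ modulo $P_i$, and define
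$$U_I(s)=\frac{P_i}{\int_{\mathbb R}\beta}\int_0^s\sum_{j\equiv\vartheta_I\ (\mathrm{mod}\ P_i)}\beta(r/w_i-j)\,dr.$$
This function is nondecreasing and satisfies $U_I(s+P_iw_i)=U_I(s)+P_iw_i$. Hence
$$|U_I(s)-s|\le P_iw_i\le33c_0(14/15)^i\le1.$$
Its $j$th derivative is at most $CP_iw_i^{1-j}\le Cw_i^{-j}$ in absolute value. So (3.1) holds with $\sigma=1$.

Say that a derivative call *hits* an open interval $I$ if its test value $s$ satisfies $|s/w_i-j|<1$ for some $j\equiv\vartheta_I$. If $I$ is not hit, then $U_I$ is constant within distance $w_i/10$ of $s$. Let $k'$ be the maximum of $k+1$ and the right endpoints of the intervals hit. Stop the simulation if the counter reaches $d$.

Before a call, condition on the history of the simulation. This consists of the method's random seed, the vectors $q_t$ with $t\le k$, the residues of the intervals with $b\le k$, and all earlier hits and misses. Each test concerns at most two residues. For an open interval, $\vartheta_I$ is therefore uniform on at least $P_i-T_i\ge P_i/2$ residues, and a hit has probability at most $4/P_i$. Thus a derivative call advances the counter in expectation by at most
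$$1+\sum_i\frac{T_i}2\cdot\frac4{P_i}\le1+\frac1{16}\sum_{i\ge0}\Big(\frac{15}{16}\Big)^i=2.$$
The expected final counter is at most $2N+VT\le d/4$. By Markov's inequality, it reaches $d$ with probability at most $1/4$.

Under the same conditioning, the next query or output $x$ is fixed. Each $q_t$ with $t>k$ is uniform on the unit sphere of $\{q_1,\dots,q_k\}^\perp$. Since $\|\pi(x)\|\le4$, we get $\mathbb E\langle q_t,\pi(x)\rangle^2\le16/(n-d)$. The probability that (3.5) fails at some query or at the output is thus at most $48Nd/((n-d)\delta_0^2)$, which is at most $1/4$ for large $n$.

With probability at least $1/2$, neither bad event occurs. Then Lemma 7 shows, by induction on the calls, that the simulation coincides with the run on $f$. Lemma 6 gives $f(\hat x)\ge1/10$. By averaging, some fixed frame and residues achieve this probability over the random seed alone. □

Theorems 1–3 prove (1.2) and (1.3). They also show that a nearly optimal method must evaluate $f$ almost as often as its derivatives.

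**Corollary 1** *Let $p\ge2$. Suppose that a possibly randomized $(N,V)$-method has expected error at most $\Lambda LR^{p+1}N^{-(3p+1)/2}$ in every dimension, for all $f$ satisfying A1–A2. Then $V+1\ge cN\Lambda^{-2/(p-1)}$.*

*Proof* Theorem 3(b) gives $\Lambda\ge c\,(N/(V+1))^{(p-1)/2}$. □

**Remark 3** For the functions (3.4) we have $f(0)\le1$, so the initial sublevel set lies in $B(0,3)$. Theorem 3 therefore also applies when size is measured by the diameter of that set. In particular, the $\mathcal O(N^{-2})$ rate of the cubic Newton method on star-convex functions [18] is the best dimension-free rate available to deterministic methods without function evaluations.

## 4 Conclusion

For star-convex functions with Lipschitz $p$th derivative, $p\ge2$, and known $L$ and $R$, we determined how function values affect the dimension-free oracle complexity. Without them, the optimal exponent is $p$ for deterministic methods and $p+1$ for randomized methods. With them it is $(3p+1)/2$. For deterministic methods, (1.2) gives the whole trade-off up to a power of $\log(V+2)$.

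Several questions remain. We have not shown that the randomized lower bound is attained for intermediate values of $V$, and we have not closed the logarithmic gaps. Our methods also solve their auxiliary problems exactly, which may be expensive. Versions with cheap inexact steps, or that adapt to unknown constants as in [9], would be of interest.

## Appendix

### Proof of Lemma 4

Call the oracle at $a$, and put $\hat m(y)=m_a(y)+\frac L2\|y-a\|^{p+1}$. By (2.1), $\hat m\ge f-f(a)$. Write $z_s=z_s(a)$, and define $\Pi(0)=0$ and
$$\Pi(s)=\min_{y\in Q}\Big\{\hat m(y)+\frac M{s^p}\|y-z_s\|^{p+1}\Big\}\quad(s>0).$$
Then $\Delta_{t,M}(a)\le\Pi(t)/t$. The function $\Pi$ is continuous on $[0,t]$. At $0$, this follows by testing $y=z_s$ and noting that the minimizers tend to $a$.

For a minimizer $y$ at $s\in(0,t)$, set
$$\xi=\|y-z_s\|/s,\qquad\hat g=-(p+1)M\xi^{p-1}(y-z_s)/s.$$
By optimality, $\hat g-\nabla\hat m(y)$ belongs to the normal cone of $Q$ at $y$. Keeping $y$ fixed and differentiating in $s$, we find that the upper right Dini derivative of $\Pi$ at $s$ is at most
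$$\langle\hat g,v-z_s\rangle-pM\xi^{p+1}\le\langle\hat g,v-y\rangle-pM\xi^{p+1}.$$
This derivative cannot be smaller than $\Pi(t)/t$ at every $s\in(0,t)$. Hence some pair $(s,y)$ satisfies
$$\Pi(t)/t\le\langle\hat g,v-y\rangle-pM\xi^{p+1},\tag{A.1}$$
and it can be selected using the model alone.

Call the oracle at $y$, and set $g=\nabla f(y)+\hat g-\nabla\hat m(y)$. Since $x^*\in Q$, the normal cone inclusion and A2 give $\langle g,y-x^*\rangle\ge f(y)-f^*$.

As $\|y-a\|\le t(\xi+2R)$, (2.1) implies $\|g-\hat g\|\le CLt^p(\xi^p+R^p)$. Using $\|v-y\|\le2R$ and Young's inequality, we obtain for small $c_1$
$$\langle\hat g-g,v-y\rangle\le M\xi^{p+1}+CLt^pR^{p+1}.$$
Since $p\ge2$, (A.1) yields
$$\Delta_{t,M}(a)\le\langle g,v-y\rangle-M\xi^{p+1}+CLt^pR^{p+1}.$$
Finally, $\|g\|\le C(M\xi^p+Lt^pR^p)$ and $Lt^p\le M$. Hence $M^{-1/p}\|g\|^{p'}\le C(M\xi^{p+1}+Lt^pR^{p+1})$, which completes the proof. □

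### Proof of Lemma 6

Write $\psi(x)=\Psi(y(x))$ and $u=u_d(x)$. For a function $\phi$, let $\mathcal R\phi(x)=\langle\nabla\phi(x),x-x^*\rangle$.

*Star-convexity of $F$ on $B(0,4)$.* We have $\mathcal Ru_t=u_t$, so $\mathcal Ry_t=A$ when $|y_t|<2$. By Lemma 5, $\mathcal R\psi=A\,\partial\Psi$. Since $\Gamma_w(s)\le s\Gamma_w'(s)$, we also have $\mathcal R\Phi-\Phi\ge A\nu$. Moreover,
$$\max\{0,u^2-2/A\}\le\eta(u)\le u^2,\qquad u\eta'(u)\ge0,$$
and $u\eta'(u)=2u^2$ if $|u-1|\ge1/(2A)$.

If $|u-1|\ge0.45$, then $\gamma(u)=\gamma'(u)=0$. In this case (3.3) directly gives $\mathcal RF\ge F\ge\tau\|x-x^*\|^2$.

Now let $|u-1|<0.45$. The bracket in (3.3) is at most $25$ in absolute value. Its radial derivative is at least $\gamma A\,\partial\Psi/K-28\sup|u\gamma'(u)|$. Choose $\tau$ with $\tau(25+28\sup|u\gamma'(u)|)\le1/10$. Then $F\ge1/10$ and, since $\tau A/K=8$,
$$\mathcal RF-F\ge u\eta'(u)-\eta(u)-\tfrac1{10}+8\gamma(u)(\partial\Psi+\nu).$$
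If $|u-1|\ge1/(2A)$, the right-hand side is at least $u^2-1/10>0$ by Lemma 5. Otherwise $\gamma(u)=1$ and $y_d\ge-1$, so it is at least $2-u^2-1/10>0$.

Thus $\mathcal RF\ge F\ge0$ on $B(0,4)$. Since all $u_t$ vanish at $x^*$, we have $F(x^*)=0$, and this is the only zero of $F$ in the ball.

*Derivative bounds.* For $1\le j\le p+1$, the $j$th partial derivatives of $W_I$, of $Z_I$ and of the two shifts in (3.2) are bounded by $Cw_i^{1-j}$. A term of depth $i$ involves at most $2i+3$ coordinates. The chain and product rules, together with (3.1), therefore bound all partial derivatives of $\Psi_I$ up to order $p+1$ by
$$C(i+2)^Cw_i^{-p-\sigma}.$$

Let $h$ be a unit vector and $h_t=\langle q_t,h\rangle$. For a block $\mathcal B=(a,b]$, put $h_{\mathcal B}^2=\sum_{t=a}^bh_t^2$, with $h_0=0$. Then $h_{\mathcal B}\le1$ and $\sum_{\mathcal B}h_{\mathcal B}^2\le2$. The $j$th derivative of $y_t$ along $h$ is bounded by $C(A|h_t|/e_t)^j$. Every coordinate of a term of depth $i$ has $e_t\ge(7/10)^i/(15\sqrt K)$. Hence, for $I\subset\mathcal B$,
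$$\big|D^{p+1}(\Psi_I\circ y)[h]^{p+1}\big|\le CT^{p+\sigma}\big(A\sqrt K\,h_{\mathcal B}\big)^{p+1}(i+2)^C\Big[\Big(\frac47\Big)^p\Big(\frac{10}7\Big)^{p+1}\Big]^i.$$
For $p\ge2$, the number in square brackets is at most $16000/16807<1$. Each block has at most one active interval of each depth. The sum over all intervals is therefore at most $CT^{p+\sigma}(A\sqrt K)^{p+1}\le CKH$.

The one-variable terms $S_{w_0}(y_t)$ and $\Gamma_{w_{i(t)}}(A(u_t-1))$ contribute at most $CKH|h_t|^{p+1}$ each. Thus the derivatives of order $p+1$ of $\psi/K$ and $\Phi/K$ are bounded by $CH$.

Their lower derivatives are also bounded by $CH$ on $B(0,4)$. For $\psi/K$, this follows from $|\psi/K|\le3$ and the Landau–Kolmogorov inequality $\|\phi^{(j)}\|_\infty\le C(\|\phi\|_\infty+\|\phi^{(p+1)}\|_\infty)$, applied on lines. For $\Phi/K$ it follows from Taylor's formula, since $\Phi$ vanishes near $0$. The derivatives of $\eta(u_d)$ up to order $p+1$ are at most $CA^p\le CH$ on this ball, and those of $\gamma(u_d)$ are at most $C$.

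Consequently, $F$ and its derivatives up to order $p+1$ are bounded by $CH$ on $B(0,4)$. The map $\pi$ takes values in this ball. The derivatives of $\pi$ and $\varrho(\|\cdot\|)$ of orders $1,\dots,p+1$ are bounded independently of $n$. Therefore $\|D^{p+1}f\|\le CH$.

*Global star-convexity.* The function $\phi=\varrho(\|\cdot\|)$ is convex and vanishes at $x^*$, so $\mathcal R\phi\ge\phi$. Since $\pi$ is the identity near $B(0,3)$, we have $\mathcal Rf\ge f$ on that ball.

Outside it, $\mathcal R\phi-\phi\ge3/2-\|x^*\|\ge1/2$. Also $\mathcal R(F\circ\pi)-F\circ\pi\ge-CH$, because $\pi$ vanishes outside $B(0,4)$. The constant here does not depend on $C_2$, so a sufficiently large $C_2$ gives $\mathcal Rf\ge f$ everywhere.

The function $f$ is nonnegative and vanishes only at $x^*$. Finally, $|\langle q_d,\pi(x)\rangle|\le1/5$ implies $|u_d(\pi(x))-1|\le0.4$, and hence $f(x)\ge F(\pi(x))\ge1/10$. □
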